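\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp step size thresholds for stochastic hard thresholding\\ with and without variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the critical step size for global convergence of stochastic hard thresholding when a large low-rank matrix is recovered from noiseless Gaussian measurements, with one fresh measurement per iteration. It lies strictly below the limit of local stability. Without variance reduction, we give it in closed form for every fixed rank, spectrum and aspect ratio. For square matrices with equal nonzero singular values it is $4/5$ of the local limit. Below it, the algorithm converges linearly from any bounded start. Between the two limits the algorithm still converges locally, but its own noise can hold it away from the solution for a superpolynomial time. Variance reduction does not close this gap: for rank-one square matrices and long epochs, the exact ratio is $8/9$.
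\end{abstract}

\section{Introduction}
In the affine rank minimization problem, a matrix $X^*\in\mathbb{R}^{n_1\times n_2}$ of rank $r$ is observed through $y_\ell=\langle A_\ell,X^*\rangle$, $\ell=1,\dots,m$. When $r$ is known, one solves
\begin{equation}\label{prob}
\min_X\ \frac1m\sum_{\ell=1}^m\big(y_\ell-\langle A_\ell,X\rangle\big)^2,\quad\text{subj. to}\quad\operatorname{rank}(X)\le r .
\end{equation}
We write $N=n_1+n_2$.

Hard thresholding methods for (\ref{prob}) follow each gradient step by the best rank-$r$ approximation $\mathcal H_r$. Singular value projection \cite{JMD} uses the full gradient, and stochastic iterative hard thresholding (StoIHT) \cite{NNW} uses a random block of measurements. Han, Nie, Lu and Ng \cite{HNLN} use the stochastic variance reduced gradient (SVRG) of \cite{JZ}. They prove linear convergence of the resulting algorithm, SVRG-ARM, for an interval of step sizes. Their hypothesis includes a restricted isometry upper bound for every block, which a single Gaussian measurement violates by a factor of order $N$. Other analyses of variance reduction threshold above the true rank \cite{LALHZ} or start near the solution \cite{ZWG}. All of these step size conditions are only sufficient.

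Exact information on online stochastic gradient descent comes from differential equations for a few summary statistics, a method that goes back to \cite{SS}. The two results closest to ours are of this kind. Tan and Vershynin \cite{TV} prove convergence from any start for phase retrieval, with a step inversely proportional to the dimension. Ben Arous, Gheissari and Jagannath \cite{BGJ} prove a general limit theorem on bounded intervals of rescaled time. For a rank-one spiked matrix with external noise, they find where the uninformative fixed point changes stability.

Gradient noise is also known to stabilize saddles and invariant sets across which it vanishes \cite{ZLSU,CKYG}. The traps found below are not of that kind. Two ingredients of our Lyapunov function have appeared before. The logarithm of the loss is the natural potential when the noise variance is proportional to the loss \cite{MZLU}, and noise on a fixed-rank manifold produces a geometric drift \cite{YZLMZ}.

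This paper asks whether a step size that works near $X^*$ also works far from it, and whether variance reduction changes the answer. One might expect the local and global limits to agree, since the data are noiseless and the expected loss $\|X-X^*\|_F^2$ has no spurious local minimum on matrices of rank at most $r$. We show that they differ, and we compute both. With step size $\eta=\theta/(rN)$ and $N\to\infty$, the critical values of $\theta$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & local & global\\
\hline
StoIHT, any fixed rank, spectrum and aspect ratio (Theorem \ref{thm1}) & $1$ & $\theta_c$ in (\ref{closed})\\
StoIHT, square, equal nonzero singular values & $1$ & $4/5$\\
SVRG-ARM, square, rank one, long epochs (Theorem \ref{thm2}) & $1/2$ & $4/9$\\
\hline
\end{tabular}
\end{center}
In general the global threshold cannot be read off from the uninformative fixed point, because the first trap to appear may be partly aligned with $X^*$.

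\section{StoIHT and SVRG-ARM with one measurement per iteration}
Fix $r$, the singular values $s_1\ge\dots\ge s_r>0$ of $X^*$, and $\alpha\in(0,1)$. Let $N\to\infty$ with $n_1=\alpha N+O(1)$, and for fixed $\theta>0$ put
\[
\beta=1-\alpha,\qquad\gamma=\alpha\beta,\qquad\eta=\frac{\theta}{rN},\qquad h=2\eta,\qquad T_N=\exp(N^{1/20}).
\]
Constants $c,C>0$ may depend on all fixed parameters, but not on $N$. The operator norm is $\|\cdot\|$, and ``with high probability'' means with probability $1-o(1)$.

Each iteration draws a fresh matrix $A$ with independent standard Gaussian entries and uses the cost $f(X)=\langle A,X-X^*\rangle^2$. The full cost is $F(X)=\E f(X)=\|X-X^*\|_F^2$. For StoIHT this is exactly one pass through Gaussian data. For SVRG-ARM it is the limit $m\to\infty$ of the algorithm in \cite{HNLN}, so no failure found below is caused by a shortage of data.

\begin{center}
\begin{tabular}{l}
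\hline
Algorithm 1. One iteration $X\mapsto X^+$\\
\hline
{\bf StoIHT}: $X^+=\mathcal H_r\big(X-\eta\nabla f(X)\big)$.\\
{\bf SVRG-ARM}: $X^+=\mathcal H_r\big(X-\eta(\nabla f(X)-\nabla f(\widetilde X_k)+\nabla F(\widetilde X_k))\big)$.\\
\qquad Epoch $k$ starts at the snapshot $\widetilde X_k$, runs $n$ iterations, and ends at $\widetilde X_{k+1}$.\\
\hline
\end{tabular}
\end{center}
Set $Y=X^*$ for StoIHT and $Y=\widetilde X_k$ for SVRG-ARM. Both updates then read
\begin{equation}\label{update}
X^+=\mathcal H_r(X+Z),\qquad Z=-h\big(E-D+\langle A,D\rangle A\big),\qquad E=X-X^*,\quad D=X-Y .
\end{equation}

Choose $U_*,V_*$ with orthonormal columns such that $X^*=U_*SV_*^T$ and $Y=U_*\widetilde SV_*^T$. For StoIHT we take $r$ columns and $S=\widetilde S=\diag(s_j)$. For SVRG-ARM we take $2r$ columns and pad $S$ with zeros. Write a rank-$r$ iterate as $X=U\Sigma V^T$, where $U,V$ have $r$ orthonormal columns and $\Sigma$ need not be diagonal. Its \emph{state} is
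\[
z=(\Sigma,P,Q),\qquad P=U_*^TU,\qquad Q=V_*^TV .
\]
It lies in $\mathcal Z=\{\det\Sigma\ne0,\ \|P\|\le1,\ \|Q\|\le1\}$, whose interior we denote by $\Omega$. We shall compare the state with solutions of the equation $\dot z=b(z)$ given by
\begin{equation}\label{ode}
\begin{aligned}
\dot\Sigma&=-\Sigma+P^TSQ+\tau^2\Sigma^{-T},\\
\dot P&=(I-PP^T)SQ\Sigma^{-1}-\alpha\tau^2P(\Sigma\Sigma^T)^{-1},\\
\dot Q&=(I-QQ^T)SP\Sigma^{-T}-\beta\tau^2Q(\Sigma^T\Sigma)^{-1},
\end{aligned}
\end{equation}
where
\[
\tau^2=\frac\theta r\|D\|_F^2=\frac\theta r\big(\|\Sigma\|_F^2-2\langle P\Sigma Q^T,\widetilde S\rangle+\|\widetilde S\|_F^2\big).
\]
A dot denotes the derivative along (\ref{ode}). The increment in one iteration is denoted by $\Delta$, and its expectation is conditional on the past.

\section{Analysis of one iteration}
This section collects four estimates that serve both algorithms. Put
\[
Z_{11}=U^TZV,\quad Z_{21}=(I-UU^T)ZV,\quad Z_{12}=U^TZ(I-VV^T),\quad Z_{22}=(I-UU^T)Z(I-VV^T).
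\]
Let $\mathcal P_XZ=Z-Z_{22}$ be the projection onto the tangent space at $X$, and let
\[
L_1(Z)=\big(Z_{11},\ U_*^TZ_{21}\Sigma^{-1},\ V_*^TZ_{12}^T\Sigma^{-T}\big).
\]
For a vector $v$ in state space, define the tangent matrix $H_v$ by $\langle H_v,Z\rangle=\langle v,L_1(Z)\rangle$.

\begin{lemma}\label{step}
Let $z$ lie in a fixed compact set $K\subset\mathcal Z$, and let $Y$ be bounded. Outside a bad event of probability at most $\exp(-cN^{1/10})$, on which we set $\Delta z=0$, the matrix $X^+$ can be factored so that, for each fixed $k$,
\begin{equation}\label{mom}
|\Delta z|\le CN^{-9/10},\qquad\E|\Delta z|^k=O(N^{-k}),\qquad\E\Delta z=hb(z)+O(N^{-2}).
\end{equation}
Moreover, for bounded $v$,
\begin{equation}\label{var}
\E\langle v,\Delta z\rangle^2\ge h^2\big(\|D\|_F^2\|H_v\|_F^2-\langle D,H_v\rangle^2\big)-O(N^{-5/2}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\|Z\|$ be small. By Wedin's perturbation bound \cite{W}, the leading singular subspaces of $X+Z$ are the ranges of $U+U_1$ and $V+V_1$, where $U^TU_1=V^TV_1=0$ and $\|U_1\|+\|V_1\|=O(\|Z\|)$. The matrix $X+Z$ and its transpose map these subspaces to each other, so
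\[
U_1(\Sigma+Z_{11}+Z_{12}V_1)=Z_{21}+Z_{22}V_1,\qquad
V_1(\Sigma^T+Z_{11}^T+Z_{21}^TU_1)=Z_{12}^T+Z_{22}^TU_1 .
\]
Take $U^+=(U+U_1)(I+U_1^TU_1)^{-1/2}$, and likewise $V^+$. Then
\[
\Sigma^+=(I+U_1^TU_1)^{1/2}(\Sigma+Z_{11}+Z_{12}V_1)(I+V_1^TV_1)^{-1/2}.
\]
Repeated substitution gives $\Delta z=L_1(Z)+L_2(Z,Z)+L_3(Z,Z,Z)+O(\|Z\|^4)$. The $L_j$ are multilinear maps, bounded with respect to the operator norm uniformly in $N$. The $\Sigma$ and $P$ components of $L_2(Z,Z)$ are
\[
\tfrac12Z_{12}Z_{12}^T\Sigma^{-T}+\tfrac12\Sigma^{-T}Z_{21}^TZ_{21},\qquad
U_*^T\big(Z_{22}Z_{12}^T\Sigma^{-T}-Z_{21}\Sigma^{-1}Z_{11}\big)\Sigma^{-1}-\tfrac12P\Sigma^{-T}Z_{21}^TZ_{21}\Sigma^{-1},
\]
and the $Q$ component is obtained by exchanging rows and columns.

The case $D=0$ is immediate. Otherwise write $A=\zeta D/\|D\|_F+A'$, where $\zeta$ is standard normal and $A'\perp D$ is independent of $\zeta$. Then $Z=Z_0+Z'$ with
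\[
Z_0=-h\big(E+(\zeta^2-1)D\big),\qquad Z'=-h\zeta\|D\|_FA'.
\]
In every $L^k$, the quantities $\|Z_0\|$ and $|L_1(Z')|$ are $O(N^{-1})$, while $\|Z'\|=O(N^{-1/2})$. Call the step bad unless $|\zeta|\le N^{1/20}$, $|L_1(A')|\le N^{1/20}$ and $\|A'\|\le3\sqrt N$. This gives the first two bounds in (\ref{mom}), and it changes the expectations below by exponentially small amounts.

Terms odd in $Z'$ have mean zero, and replacing $A'$ by $A$ changes $\E L_2(A',A')$ by $O(1)$. Hence
\[
\E\Delta z=-hL_1(E)+h^2\|D\|_F^2\,\E L_2(A,A)+O(N^{-2}).
\]
The four blocks of $A$ are independent, $\E A_{21}^TA_{21}=(n_1-r)I$ and $\E A_{12}A_{12}^T=(n_2-r)I$. Since $hN\|D\|_F^2/2=\tau^2$, the right side equals $hb(z)+O(N^{-2})$.

Finally, the part of $\Delta z$ that is odd in $A'$ equals $L_1(Z')$ up to $O(N^{-3/2})$ in $L^2$. It is orthogonal to the even part, which gives (\ref{var}).
\end{proof}

For a fixed $C^2$ function $\phi$, Lemma \ref{step} yields $\E\Delta\phi=h\dot\phi+O(N^{-2})$.

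\begin{lemma}\label{track}
Fix $K$, a bound on $Y$, a $C^2$ function $\phi$, and $\lambda,u_0>0$. With high probability the following statements hold at all times up to $T_N$ during which the state is in $K$. No bad step occurs. Over any $u_0/h$ consecutive iterations, the state stays within $o(1)$ of the solution of (\ref{ode}), one iteration counting as time $h$. If $\dot\phi\le-\lambda$ at $z_t,\dots,z_{t+j-1}$, then
\begin{equation}\label{drift}
\phi(z_{t+j})-\phi(z_t)\le-\lambda hj/2+N^{-1/4}.
\end{equation}
For SVRG-ARM these statements refer to times within one epoch.
\end{lemma}
\begin{proof}
Bad steps are excluded by a union bound. By Azuma's inequality, the martingale part of $j$ increments exceeds $x$ with probability at most $C\exp(-cx^2N^{9/5}/j)$. For the second claim take $x=N^{-1/4}$ and apply Gronwall's inequality. For the third take $x=\lambda hj/4+N^{-1/4}$. Both probabilities are at most $C\exp(-cN^{3/10})$, and there are at most $T_N^2$ time intervals.
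\end{proof}

We call a band $\{a\le\phi\le a'\}$ with $a<a'$ a \emph{barrier} if $\dot\phi\le-\lambda$ on it. By (\ref{drift}), a barrier is left within $O(N)$ iterations and is not crossed upward before time $T_N$. The proof applies to any real process with increments $O(N^{-9/10})$ and conditional drift at most $-\lambda h$ on the band.

\begin{lemma}\label{loglem}
Let $w$ be a vector-valued $C^2$ function near a compact set $K\subset\mathcal Z$. Suppose that $\langle w,\dot w\rangle\ge\lambda|w|^2$ and $\E|\Delta w|^2\ge\lambda N^{-2}$ on $K$, with $\lambda>0$. Then, for a large constant $a$, the function $\psi=\log(|w|^2+a/N)$ satisfies $\E\Delta\psi\ge ch$ on $K$.
\end{lemma}
\begin{proof}
Put $q=|w|^2+a/N$. Taylor's formula gives
\[
\Delta\psi=\frac{2\langle w,\Delta w\rangle+|\Delta w|^2}{q}-\frac{2\langle w,\Delta w\rangle^2}{q^2}+O(N^{3/2}|\Delta w|^3).
\]
By (\ref{mom}) and $q\ge a/N$,
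\[
\E\Delta\psi\ge\frac{2\lambda h|w|^2+\lambda N^{-2}-C|w|^2/(aN)}{q}-O(N^{-3/2}).
\]
For large $a$ the numerator is at least $\lambda h|w|^2+\lambda N^{-2}\ge chq$.
\end{proof}

\begin{lemma}\label{local}
Let $J$ be a given matrix, and suppose that $\|E\|_F,\|D\|_F,\|J\|_F\le\delta$, where $\delta$ is below a small constant. Then the iteration (\ref{update}) satisfies
\[
\E\Delta\|E\|_F^2=h\big(-2\|E\|_F^2+2\theta\|D\|_F^2+O(\delta^3+\delta^2/N)\big),\qquad
\E\Delta\langle E,J\rangle=h\big(-\langle E,J\rangle+O(\delta^3)\big).
\]
Both increments are $O(\delta^2N^{-9/10})$ outside an event of probability $\exp(-cN^{1/10})$.
\end{lemma}
\begin{proof}
We have $\|\Delta X-\mathcal P_XZ\|_F\le C\|Z\|^2$. For small $Z$ this follows from the formulas for $U^+,\Sigma^+,V^+$, and otherwise from $\|\Delta X\|\le2\|Z\|$. Also
\[
E-\mathcal P_XE=-(I-UU^T)X^*(I-VV^T)=O(\delta^2).
\]
Now use $\E Z=-hE$, $\E\|Z\|^k=O(\delta^kN^{-k/2})$ and $\E\|\mathcal P_XZ\|_F^2=h^2r(N-r)\|D\|_F^2+O(h^2\delta^2)$. The last claim follows by truncating $\zeta$, $\|A'\|$, $\langle A',\mathcal P_XE\rangle/\delta$ and $\langle A',\mathcal P_XJ\rangle/\delta$ as in Lemma \ref{step}.
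\end{proof}

\section{Linear convergence analysis of StoIHT}
In this section $Y=X^*$ and $0<\theta<1$. We define the threshold, prove three lemmas, and then show that the threshold is sharp.

\begin{definition}
Let $\varphi(x)=x$ for $0\le x\le\gamma$, and $\varphi(x)=\frac12\big(1+x-\sqrt{(1+x)^2-4\gamma}\big)$ for $x\ge\gamma$. Set
\[
\Lambda(\tau)=1+\frac1r\sum_{j=1}^r\varphi(s_j^2/\tau^2),\qquad\theta_c=\Big(\max_{\tau>0}\Lambda(\tau)\Big)^{-1}.
\]
\end{definition}
The function $\varphi$ increases to $\varphi(\gamma)=\gamma$ and then decreases, and it is convex on each of the two pieces. Viewing $\Lambda$ as a function of $\tau^{-2}$, we see that its maximum is attained at a breakpoint. Thus
\begin{equation}\label{closed}
\frac1{\theta_c}=1+\max_{1\le k\le r}\frac1r\sum_{j=1}^r\varphi\Big(\frac{\gamma s_j^2}{s_k^2}\Big),
\qquad\frac45\le\frac1{1+\gamma}\le\theta_c\le\frac1{1+\gamma/r}<1 .
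\end{equation}

Let $e(z)=\|\Sigma\|_F^2-2\langle P\Sigma Q^T,S\rangle+\|S\|_F^2$ be the squared error, which is positive on $\Omega$. Define on $\Omega$
\[
\Ent=\log|\det\Sigma|+\frac\alpha2\log\det(I-P^TP)+\frac\beta2\log\det(I-Q^TQ),
\]
\[
\Phi=\frac r{2\theta}\log e-\Ent,\qquad\Phi_\tau=\frac e{2\tau^2}-\Ent .
\]
Since $e\ge(\|\Sigma\|_F-\|S\|_F)^2$ and $\theta<1$, the sets $\{\Phi_\tau\le a\}$ and $\{e\ge\rho^2,\ \Phi\le a\}$ are compact in $\Omega$ for $\rho>0$. At a point where $\tau^2=\theta e/r$, the functions $\Phi$ and $\Phi_\tau$ have the same gradient, and their Hessians agree on $(\nabla e)^\perp$. The gradient is given by
\begin{equation}\label{grad}
\tau^2\nabla\Phi_\tau=\big(\Sigma-P^TSQ-\tau^2\Sigma^{-T},\ \ \alpha\tau^2(I-PP^T)^{-1}P-SQ\Sigma^T,\ \ \beta\tau^2(I-QQ^T)^{-1}Q-SP\Sigma\big).
\end{equation}
Comparison with (\ref{ode}) shows that $b=-\mathcal G\nabla\Phi$, where
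\[
\mathcal G(\Sigma',P',Q')=\tau^2\big(\Sigma',\ (I-PP^T)P'(\Sigma\Sigma^T)^{-1},\ (I-QQ^T)Q'(\Sigma^T\Sigma)^{-1}\big)
\]
is symmetric and positive definite on $\Omega$. Hence $\dot\Phi\le-c|b|^2$ on compact subsets of $\Omega$.

We use the \L ojasiewicz inequality \cite{L}: near a critical point $z_0$, a real analytic function satisfies $|\nabla\Phi|\ge c|\Phi-\Phi(z_0)|^\nu$ for some $\nu\in(0,1)$. In particular, $\Phi$ has finitely many critical values on a compact set. On such a set, every interval of values of $\Phi$ therefore contains a barrier.

\begin{lemma}\label{crit}
Let $\tau>0$, and let $z\in\Omega$ be a critical point of $\Phi_\tau$. Then $e(z)=r\tau^2\Lambda(\tau)$, or the Hessian of $\Phi_\tau$ at $z$ is negative in some direction orthogonal to $\nabla e$.
\end{lemma}
\begin{proof}
Both $e$ and $\Ent$ are invariant under $z\mapsto(O_1^T\Sigma O_2,PO_1,QO_2)$ for orthogonal $O_1,O_2$. We may thus take $\Sigma=\diag(\sigma_j)$ with $\sigma_j>0$. Put $p_j=\sigma_j^2/\tau^2-1$. The first component of (\ref{grad}) gives $P^TSQ\Sigma=\tau^2\diag(p_j)$. Multiplying the other components by $P^T$ and $Q^T$, we find that $p_j\ge0$ and
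\[
P^TP=\diag\Big(\frac{p_j}{p_j+\alpha}\Big),\qquad Q^TQ=\diag\Big(\frac{p_j}{p_j+\beta}\Big).
\]
The columns therefore satisfy $\sigma_jSQ_j=\tau^2(p_j+\alpha)P_j$ and $\sigma_jSP_j=\tau^2(p_j+\beta)Q_j$.

After normalization, the pairs $(P_j,Q_j)$ with $p_j>0$ are mutually orthogonal singular pairs of $S$. Complete them to a singular value decomposition $(u_j,v_j)$, relabel the $s_j$ accordingly, and put $x_j=s_j^2/\tau^2$. For $p_j>0$,
\[
x_j=\frac{(p_j+\alpha)(p_j+\beta)}{1+p_j}=p_j+\frac\gamma{1+p_j}>\gamma .
\]
The roots of $y^2-(1+x_j)y+\gamma$ are then $1+p_j$ and $x_j-p_j$, so $x_j-p_j=\varphi(x_j)$. Moreover,
\[
e(z)=\tau^2\sum_{j=1}^r(1+x_j-p_j).
\]
If $x_j\le\gamma$ whenever $p_j=0$, this equals $r\tau^2\Lambda(\tau)$.

Otherwise take $j$ with $p_j=0$ and $x_j>\gamma$, and replace the zero columns $P_j,Q_j$ by $au_j,a'v_j$. The change in $e$ is of second order. The second-order change in $\Phi_\tau$ is $\frac12(\alpha a^2+\beta a'^2)-\sqrt{x_j}\,aa'$, which is indefinite because $x_j>\alpha\beta$.
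\end{proof}

The next lemma allows degenerate and nonisolated saddles. Measuring the distance to a center-stable manifold is an idea of Pemantle \cite{P}.

\begin{lemma}\label{exit}
Let $K\subset\Omega$ be compact, and suppose that the Hessian of $\Phi$ has a negative eigenvalue at every critical point in $K$. Then the state, with bad steps suppressed, leaves $K$ after $O(N\log N)$ iterations in expectation.
\end{lemma}
\begin{proof}
If $K$ contains no critical point, then $\E\Delta\Phi\le-ch$ and the claim follows. Assume that it contains one.

Near $K$ we have $\|H_v\|_F\ge c|v|$ and
\[
\|E-\mathcal P_XE\|_F=\|(I-PP^T)^{1/2}S(I-QQ^T)^{1/2}\|_F\ge c .
\]
Since $H_v$ is tangent and $D=E$, (\ref{var}) gives $\E\langle v,\Delta z\rangle^2\ge cN^{-2}$ for all unit $v$.

At a critical point $z_0$, the derivative $-\mathcal G\nabla^2\Phi$ of $b$ is diagonalizable over $\mathbb R$ and has a positive eigenvalue. Take diagonalizing coordinates $(x,y)$ centered at $z_0$, with $x$ corresponding to the positive eigenvalues. The center-stable manifold theorem \cite{K} provides a locally invariant $C^3$ graph $x=\Gamma(y)$ with $\Gamma(0)=0$ and $\Gamma'(0)=0$. Put $w=x-\Gamma(y)$. Then $\dot w$ vanishes when $w=0$, and its derivative in $w$ at $z_0$ is a positive diagonal matrix. Hence Lemma \ref{loglem} applies on a small ball around $z_0$.

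Cover the critical points in $K$ by finitely many such balls, with functions $\psi_i$. Choose smooth $\chi_i\ge0$ supported inside the balls, with $\sum\chi_i\ge1$ near those critical points. Using $|\psi_i|\le C\log N$ and $|\nabla\psi_i|\le C\sqrt N$, we get
\[
\E\Delta(\chi_i\psi_i)=\chi_i\E\Delta\psi_i+\psi_i\E\Delta\chi_i+\E(\Delta\chi_i\Delta\psi_i)\ge ch\chi_i-Ch|b|\log N-O(N^{-3/2}).
\]
On the part of $K$ where $\sum\chi_i<1$, the quantity $|b|$ is bounded below. So $\Psi=\sum\chi_i\psi_i$ satisfies
\begin{equation}\label{Psi}
\E\Delta\Psi\ge h(c-C|b|\log N)\quad\text{on }K .
\end{equation}

Let $a_1,\dots,a_k$ be the critical values on $K$. By compactness and the \L ojasiewicz inequality, $|b|\ge c\min_i|\Phi-a_i|^\nu$ on $K$ for some $\nu\in(0,1)$. Define
\[
\omega(u)=\int_0^u\sum_i\big((x-a_i)^2+N^{-1/2}\big)^{-\nu/2}\,dx .
\]
On bounded intervals $\omega=O(1)$ and $|\omega'|+|\omega''|=O(N^{1/2})$. Also $\omega'(\Phi)\ge c/(|b|+N^{-\nu/4})$. Therefore
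\begin{equation}\label{omega}
\E\Delta\omega(\Phi)\le-\frac{ch|b|^2}{|b|+N^{-\nu/4}}+O(N^{-3/2})\le-ch|b|+ChN^{-\nu/4}.
\end{equation}
By (\ref{Psi}) and (\ref{omega}), for a large constant $C_1$ the function $\Psi-C_1\omega(\Phi)\log N$ has drift at least $ch$ on $K$. It is $O(\log N)$ near $K$, so optional stopping completes the proof.
\end{proof}

The expansion of Lemma \ref{step} fails near matrices of lower rank, such as $X_0=0$. The gradient noise moves the iterate away from them.

\begin{lemma}\label{enter}
Fix $R,\rho>0$, and let $\operatorname{rank}(X_0)\le r$ and $\|X_0\|_F\le R$. For every small fixed $\delta>0$, with high probability there is $t\le\sqrt\delta/h$ at which $\|E_t\|_F\le\rho$ or $\sigma_r(X_t)^2\ge\delta$. Up to and including the first such time, $\|X_t\|_F^2\le\|X_0\|_F^2+C\sqrt\delta$, with $C$ independent of $\delta$.
\end{lemma}
\begin{proof}
Since $\|X^+\|_F^2=\langle X+Z,X^+\rangle$ and $\Delta X$ has rank at most $2r$,
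\[
\Delta\|X\|_F^2=2\langle X,Z\rangle+2\langle\Delta X,Z\rangle-\|\Delta X\|_F^2\le2\langle X,Z\rangle+2r\|Z\|^2 .
\]
While $\|X\|_F\le R+1$, the right side has mean $O(h)$ and second moment $O(h^2)$. Kolmogorov's maximal inequality gives the norm bound.

Let $\ell(X)=\sum_{j\le r}\log(\sigma_j(X)^2+\delta)$, and let $U$ contain $r$ leading left singular vectors of $X$. Put $\Xi=U^T(XZ^T+ZX^T+ZZ^T)U$. Eigenvalue interlacing and Taylor's formula give
\[
\Delta\ell\ge\log\det\big(\diag(\sigma_j^2)+\Xi+\delta I\big)-\ell(X)\ge\sum_j\frac{\Xi_{jj}}{\sigma_j^2+\delta}-\frac{\|\Xi\|_F^2}{\delta^2}.
\]
Here $\E\|\Xi\|_F^k=O(h^k)$. While $\|E\|_F>\rho$,
\[
\E\Xi_{jj}\ge h^2n_2\|E\|_F^2-2h\sigma_j\|E\|_F\ge h(c-C\sigma_j).
\]
Each ratio $(c-C\sigma_j)/(\sigma_j^2+\delta)$ is at least $-C^2/c$. The last one is at least $c/(4\delta)$ while $\sigma_r^2<\delta$. If neither alternative occurred, the maximal inequality would show that $\ell$ grows by at least $c'/\sqrt\delta$, outside an event of probability $o(1)$. This is impossible for small $\delta$, because the range of $\ell$ has length $O(\log(1/\delta))$.
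\end{proof}

\begin{theorem}\label{thm1}
Let $X_t$ be the StoIHT iterates with $\eta=\theta/(rN)$ and $\operatorname{rank}(X_0)\le r$.

\emph{(a)} Let $\theta<\theta_c$. For all $R>0$ and $\epsilon\in(0,1)$ there is $C$ such that, for large $N$ and each $X_0$ with $\|X_0\|_F\le R$, with probability at least $1-\epsilon$,
\begin{equation}\label{rate}
\|X_t-X^*\|_F^2\le N^C\exp\Big(-(1-\epsilon)\frac{4\theta(1-\theta)}{rN}\,t\Big)\quad\text{for all }t\ge0 .
\end{equation}

\emph{(b)} Let $\theta_c<\theta<1$. The conclusion of \emph{(a)} holds for $X_0$ in a ball around $X^*$ whose radius does not depend on $N$. However, there are bounded starting points from which, with high probability, $\|X_t-X^*\|_F\ge c$ for all $t\le T_N$.

\emph{(c)} Let $\theta_0<\theta<1$, where $1/\theta_0=1+\gamma\|X^*\|_F^2/(rs_1^2)$, and let $X_0=0$. Then $\max_{t\le T_N}|\langle X_t,X^*\rangle|\to0$ in probability. If $s_1=\dots=s_r$, then $\theta_0=\theta_c=1/(1+\gamma)$.
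\end{theorem}
\begin{proof}
\emph{Local convergence.} Apply Lemma \ref{local} with $D=E$. For small $\rho_0$, the process
\[
\|E_t\|_F^2\exp\big(2(1-\epsilon)(1-\theta)ht\big),
\]
stopped when $\|E_t\|_F>\rho_0$, is a supermartingale. Put $\rho=\rho_0\sqrt{\epsilon/3}$. If $\|E_0\|_F\le\rho$, the maximal inequality shows that this process never exceeds $\rho_0^2$, with probability at least $1-\epsilon/3$. This proves the first claim of (b).

\emph{Part (a).} It suffices to reach $\{e\le\rho^2\}$ in $O(N\log N)$ iterations, with bounded error on the way. By Lemma \ref{enter} we may start in a fixed compact subset $K_0$ of $\mathcal Z\cap\{e\ge\rho^2\}$. Along (\ref{ode}), the matrix $B=I-P^TP$ satisfies
\[
\dot B=-BJ-J^TB+2\alpha\tau^2(\Sigma\Sigma^T)^{-1},\qquad J=P^TSQ\Sigma^{-1}+\alpha\tau^2(\Sigma\Sigma^T)^{-1}.
\]
So $B$ is positive definite at positive times, and the same holds for $I-Q^TQ$. In a short fixed time the flow carries $K_0$ onto a compact subset of $\Omega$. By Lemma \ref{track}, the state reaches $\{\Phi<a\}$ in $O(N)$ iterations, for some constant $a$.

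Choose a barrier $\{a'\le\Phi\le a''\}$ in $\{e\ge\rho^2\}$ with $a'>a$, and put $K=\{e\ge\rho^2,\ \Phi\le a''\}$. A critical point of $\Phi$ is a critical point of $\Phi_\tau$ with $\tau^2=\theta e/r$. The first alternative of Lemma \ref{crit} would give $\theta\Lambda(\tau)=1$, contrary to $\theta<\theta_c$. Thus Lemma \ref{exit} applies. By Markov's inequality, the state leaves $K$ within $CN\log N$ iterations with probability at least $1-\epsilon/3$. The barrier forces it to leave through $\{e<\rho^2\}$.

\emph{Part (b).} Choose $\tau$ with $\theta\Lambda(\tau)>1$, and let $z_\tau$ minimize $\Phi_\tau$ on $\Omega$. By Lemma \ref{crit}, $e_0:=e(z_\tau)=r\tau^2\Lambda(\tau)$. On the level set $\{e=e_0\}$ the point $z_\tau$ maximizes $\Ent$, so it minimizes $\Phi$. Moreover,
\[
\nabla\Phi(z_\tau)=\frac1{2\tau^2}\Big(\frac1{\theta\Lambda(\tau)}-1\Big)\nabla e(z_\tau),\qquad\nabla_\Sigma e(z_\tau)=2\tau^2\Sigma^{-T}\ne0 .
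\]
Hence there is $z'\in\Omega$ with $e(z')>e_0$ and $\Phi(z')<\Phi(z_\tau)$. Start from a matrix with state $z'$. In $\{e\ge e_0\}$, choose a barrier strictly between the values $\Phi(z')$ and $\Phi(z_\tau)$. The part of $\{e\ge e_0\}$ below the top of this barrier is compact and disjoint from $\{e=e_0\}$. Since the increments tend to zero, the state stays in it up to time $T_N$.

\emph{Part (c).} The set $\{P=Q=0\}$ is invariant under (\ref{ode}). On it, $(\Sigma\Sigma^T)^{\textstyle\cdot}=-2\Sigma\Sigma^T+2\tau^2I$ with $\tau^2=\theta(\|\Sigma\|_F^2+\|S\|_F^2)/r$. Solutions therefore converge, uniformly on compact sets, to
\[
\mathcal O=\{(\tau_\infty O,0,0):O^TO=I\},\qquad\tau_\infty^2=\frac{\theta\|S\|_F^2}{r(1-\theta)}.
\]
In particular, $\mathcal O$ is the set of minimizers of $\Phi(\Sigma,0,0)$.

Put $y^2=\|P\|_F^2+\|Q\|_F^2$. At points of $\mathcal O$, the part of $\Phi$ that is quadratic in $(P,Q)$ is at least
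\[
\tfrac\alpha2\|P\|_F^2+\tfrac\beta2\|Q\|_F^2-\tfrac{s_1}{\tau_\infty}\|P\|_F\|Q\|_F\ge cy^2,
\]
because $\theta>\theta_0$ means $s_1^2<\gamma\tau_\infty^2$. So $\Phi$ is strictly larger near $\mathcal O$ than on it. Given a neighborhood of $\mathcal O$, a barrier confines the state to it up to time $T_N$, once the state is close enough to $\mathcal O$.

It remains to get there from zero. Lemma \ref{enter} with $\rho<\|S\|_F/2$ gives a state with $\delta\le\sigma_r^2\le\sigma_1^2\le C\sqrt\delta$. Follow (\ref{ode}) from this state, with time variable $u$. While $\Sigma$ is small, $(\Sigma\Sigma^T)^{\textstyle\cdot}=2\tau^2I+O(\|\Sigma\|)$ and $c\le\tau^2\le C$. Thus $\sigma_r^2\ge\delta+cu$ and $\sigma_1^2\le C(u+\sqrt\delta)$ on an interval $[0,u_1]$ independent of $\delta$. On this interval (\ref{ode}) gives
\[
\dot y\le y\Big(\frac{s_1}{\sigma_r}-\frac{c}{\sigma_1^2}\Big),\qquad\text{hence}\qquad y(u)\le C\Big(\frac{\sqrt\delta}{u+\sqrt\delta}\Big)^{c'} .
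\]
As $\delta\to0$, the bound $|\langle X,X^*\rangle|\le C\sigma_1y^2$ tends to zero uniformly on $[0,u_1]$. Also $z(u_1)$ approaches a fixed compact subset of $\{P=Q=0\}$. By continuous dependence, the solution then comes as close to $\mathcal O$ as we wish in a fixed time, with $y$ small throughout. Lemma \ref{track} transfers this to the iterates. Let $N\to\infty$, then $\delta\to0$, and finally shrink the neighborhood of $\mathcal O$.
\end{proof}

\section{Linear convergence analysis of SVRG-ARM}
In SVRG-ARM the noise is driven by the distance to the snapshot, and $\Phi$ is no longer available as a Lyapunov function. We compute the effect of a whole epoch instead. Throughout this section,
\[
r=1,\qquad\alpha=\beta=\tfrac12,\qquad\|X^*\|_F=1,\qquad N\log^2N\le n\le N^2 .
\]

\begin{lemma}\label{localvr}
Let $\theta<1$ and $\epsilon>0$. There is $\rho>0$ such that the following holds with high probability. Every epoch that ends before time $T_N$ and starts within distance $\rho$ of $X^*$ multiplies the squared error by a factor within $\epsilon$ of $\theta/(1-\theta)$.
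\end{lemma}
\begin{proof}
Let $J=\widetilde X_k-X^*$, which we may assume is nonzero. Put $x=\|E\|_F^2/\|J\|_F^2$ and $y=\langle E,J\rangle/\|J\|_F^2$. Both start at $1$, and $\|D\|_F^2=(x-2y+1)\|J\|_F^2$. By Lemma \ref{local}, while $x$ is bounded their increments are $O(N^{-9/10})$, and their drifts are
\[
h\big(-2(1-\theta)x-4\theta y+2\theta\big)\qquad\text{and}\qquad-hy,
\]
up to $O(h(\rho+1/N))$. Fix a small $\delta>0$ and take $\rho$ much smaller. Barriers keep $y\ge-\delta$, and therefore keep $x$ bounded. After $O(N)$ iterations they give $|y|\le\delta$. After $O(N)$ more they give $|x-\theta/(1-\theta)|\le C\delta$ for the rest of the epoch.
\end{proof}

The local limit is thus $\theta=1/2$, and from now on $\theta<1/2$. Write $\xi=\|X\|_F^2$ and $\mu=\langle X,X^*\rangle$, and let $(\tilde\xi,\tilde\mu)$ be their values at the snapshot. Define
\[
M(\xi)=\max\{2\sqrt\xi-\xi,0\},\qquad\kappa=1-2\theta\tilde\mu,\qquad\Pi(\xi)=\frac{\kappa M(\xi)+\theta\tilde\xi}{1-\theta}.
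\]
Call the snapshot \emph{admissible} if $\tilde\xi>0$ and $0<\kappa<2(1-\theta)$. The second condition holds for $\tilde\mu$ in a neighborhood of $[0,1]$. For an admissible snapshot $\Pi(\xi)/\xi$ is strictly decreasing, so $\Pi$ has a unique fixed point $\xi^\sharp$, which is continuous in $(\tilde\xi,\tilde\mu)$. Since $\Pi(1)=1+\theta\|\widetilde X_k-X^*\|_F^2/(1-\theta)$, we have $\xi^\sharp\ge1$.

\begin{lemma}\label{epoch}
Fix $\epsilon>0$, and let $\tilde\xi$ lie in a fixed compact subset of $(0,\infty)$.

\emph{(a)} With high probability the next snapshot has $c\le\xi\le C$ and $-\epsilon\le\mu\le1+\epsilon$.

\emph{(b)} Uniformly over compact sets of admissible pairs $(\tilde\xi,\tilde\mu)$, with high probability the next snapshot has $(\xi,\mu)$ within $\epsilon$ of $(\xi^\sharp,M(\xi^\sharp))$. If $\tilde\mu>0$ on the compact set, this holds simultaneously for all such epochs up to time $T_N$.
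\end{lemma}
\begin{proof}
Here $\Sigma=\sigma>0$, $S=\diag(1,0)$, $P=(P_1,P_2)^T$ and $Q=(Q_1,Q_2)^T$. Put
\[
w_\pm=\tfrac12\sqrt\sigma\,(P_1\pm Q_1),\qquad w_0=\sqrt{\sigma(P_2^2+Q_2^2)} .
\]
Then $\xi=\sigma^2$, $\mu=w_+^2-w_-^2$ and $\langle X,\widetilde X_k\rangle=\mu\tilde\mu+O(w_0)$. When the $w$'s are differentiated along (\ref{ode}), the terms containing $\tau$ cancel. We obtain
\begin{gather}
(w_-^2)^{\textstyle\cdot}=-w_-^2\Big(1+\frac{2+P_1Q_1}\sigma\Big),\qquad(w_0^2)^{\textstyle\cdot}=-w_0^2\Big(1+\frac\mu\xi\Big),\label{decay}\\
(w_+^2)^{\textstyle\cdot}=\frac{w_+^2}{\xi}\big(2\sqrt\xi-\xi-w_+^2+w_-^2\big),\label{logistic}\\
\dot\xi=-2\xi+2\mu+2\theta\|D\|_F^2=2\big(-(1-\theta)\xi+\kappa\mu+\theta\tilde\xi\big)+O(w_0).\label{xi}
\end{gather}
We have $|\mu|\le\sigma$ and $|\sigma-\tilde\xi^{1/2}|\le\|D\|_F\le\sigma+\tilde\xi^{1/2}$. So $\dot\xi$ is positive for small $\xi$ and negative for large $\xi$, and barriers keep $c\le\xi\le C$ throughout the epoch.

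Say that a bound holds \emph{eventually} if, for every fixed tolerance, it holds within that tolerance from iteration $o(n)$ to the end of the epoch, with high probability. By (\ref{decay}) and barriers, eventually $w_-=0$. Hence eventually $\mu=w_+^2\ge0$, and then eventually $w_0=0$.

We claim that if eventually $\xi\in I$, for a compact interval $I\subset(0,\infty)$, then eventually $\mu\in M(I)$. The upper bound follows from (\ref{logistic}) and a barrier. Since $M\le1$, this already proves (a).

For the lower bound we may assume $\min_IM>0$. By (\ref{logistic}), $w_+\dot w_+\ge\lambda w_+^2$ while $w_+^2$ is below $\min_IM$ by a fixed amount. When $w_+,w_-,w_0$ are small, so are $P$ and $Q$. Take $v=\nabla w_+$, whose $\sigma$ component is then small. Since $L_1(X)=(\sigma,0,0)$ and $L_1(\widetilde X_k)=O(|P|+|Q|)$, the quantity $\langle D,H_v\rangle$ is small. Both $\|D\|_F$ and $\|H_v\|_F$ are bounded below. By (\ref{var}), Lemma \ref{loglem} applies to $w_+$ in this region. Optional stopping shows that $|w_+|$ reaches a small positive constant in $O(N\log N)$ expected iterations, hence in $o(n)$ iterations with high probability. From there a barrier gives the lower bound, and the claim follows.

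Now let the snapshot be admissible. By the claim and (\ref{xi}), if eventually $\xi\in I$, then eventually $\xi\in\Pi(I)$. Take a compact interval $I_0\subset(0,\infty)$ containing $[c,C]$ and the range of $\Pi$. The intervals $\Pi^j(I_0)$ decrease to an interval $[a,a']$ that $\Pi$ maps onto itself.

The function $\Pi$ first increases and then is nonincreasing, so its minimum $a$ on $[a,a']$ is attained at an endpoint. If $a=\Pi(a)$, then $\Pi(\xi)<\xi$ for $\xi>a$, which forces $a'=a$. If $a=\Pi(a')$, choose $\xi\in[a,a']$ with $\Pi(\xi)=a'$. The slope of $M$ is at least $-1/2$, so
\[
a'-a=\Pi(\xi)-\Pi(a')\le\frac{\kappa}{2(1-\theta)}(a'-a),
\]
and again $a'=a$. Thus eventually $(\xi,\mu)=(\xi^\sharp,M(\xi^\sharp))$.

For a given $\epsilon$, this argument uses finitely many strict inequalities, which persist under small changes of $(\tilde\xi,\tilde\mu)$. Uniformity follows by compactness. Finally, suppose $\tilde\mu\ge c$. Then $w_+^2\ge c$ initially, and by (\ref{logistic}) it stays bounded below for $O(N)$ iterations. Lemma \ref{loglem} is then unnecessary, and every stage takes $O(N)$ iterations. Only the events of Lemma \ref{track} are used, and these cover all epochs up to time $T_N$.
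\end{proof}

\begin{theorem}\label{thm2}
Let $\widetilde X_k$ be the SVRG-ARM snapshots with $\eta=\theta/N$. Fix $R>1$ and $q\in(\theta/(1-\theta),1)$, and let $\widetilde X_0$ have rank one with $1/R\le\|\widetilde X_0\|_F\le R$.

\emph{(a)} If $\theta<4/9$, then with high probability $\|\widetilde X_k-X^*\|_F^2\le Cq^k$ for all $k\le T_N/n$.

\emph{(b)} If $4/9<\theta<1/2$, the same holds for $\widetilde X_0$ in a fixed ball around $X^*$. However, if $\langle\widetilde X_0,X^*\rangle\to0$ and $\|\widetilde X_0\|_F^2\ge9/8$, then with high probability
\[
\|\widetilde X_k-X^*\|_F^2>\tfrac74\qquad\text{for all }k\le T_N/n .
\]
\end{theorem}
\begin{proof}
The local claim follows from Lemma \ref{localvr}.

For $\xi\ge1$, let $G(\xi)$ be the fixed point $\xi^\sharp$ belonging to the snapshot $(\xi,M(\xi))$. Since $M$ is nonincreasing on $[1,\infty)$, the function $\Pi$ increases pointwise with this parameter. So $G$ is a continuous increasing map of $[1,\infty)$ into itself. With $\xi=\sigma^2$, the sign of $G(\xi)-\xi$ is that of
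\begin{equation}\label{sign}
(1-\theta)\big(\Pi(\xi)-\xi\big)=2\theta\big(\xi-M(\xi)^2\big)-\big(\xi-M(\xi)\big)=
\begin{cases}
2\sigma(\sigma-1)\big(\theta\sigma(3-\sigma)-1\big),&1\le\sigma\le2,\\
-(1-2\theta)\sigma^2,&\sigma\ge2 .
\end{cases}
\end{equation}
The maximum of $\sigma(3-\sigma)$ is $9/4$, attained at $\sigma=3/2$.

\emph{Part (a).} By (\ref{sign}), $G(\xi)<\xi$ for all $\xi>1$. The iterates of $G$ therefore tend to $1$, uniformly on bounded sets. By Lemma \ref{epoch}(a), $\widetilde X_1$ lies in a compact set of admissible snapshots. A fixed number of applications of Lemma \ref{epoch}(b) brings $(\xi,\mu)$ as close to $(1,1)$ as we wish. The squared error is $\xi-2\mu+1$, so Lemma \ref{localvr} applies from then on.

\emph{Part (b).} Put $\sigma_+=\frac12\big(3+\sqrt{9-4/\theta}\big)\in(3/2,2)$. By (\ref{sign}), every orbit of $G$ that starts above $9/4$ converges monotonically to $\sigma_+^2$. In the first epoch $\kappa=1+o(1)$ and $\tilde\xi\ge9/8$, so
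\[
(1-\theta)\big(\Pi(9/4)-9/4\big)\ge\tfrac{27}8\theta-\tfrac32-o(1)\ge c .
\]
Thus $\xi^\sharp\ge9/4+c'$. On the curve $\mu=M(\xi)$, $\xi\ge1$, the squared error $\xi-2M(\xi)+1$ is increasing, and it equals $7/4$ at $\xi=9/4$. Lemma \ref{epoch}(b) now proves the claim for any fixed number of epochs.

Choose a closed interval $I\subset(9/4,4)$ with $\sigma_+^2$ in its interior. Then $G$ maps $I$ into its interior. By continuity, for small $\delta$ the map $(\tilde\xi,\tilde\mu)\mapsto(\xi^\sharp,M(\xi^\sharp))$ sends the compact strip $\{\xi\in I,\ |\mu-M(\xi)|\le\delta\}$ into its interior. On this strip $\mu>0$ and the squared error exceeds $7/4$. The snapshots enter the strip after a fixed number of epochs. By the last statement of Lemma \ref{epoch}, they stay in it up to time $T_N$.
\end{proof}

\section{Complexity analysis}
For $\theta<\theta_c$, the bound (\ref{rate}) shows that StoIHT reaches squared error $\varepsilon$ after
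\[
\frac{rN\log(1/\varepsilon)}{4(1-\epsilon)\theta(1-\theta)}+O(N\log N)
\]
measurements. It does so at the exact rank and without an initialization procedure. The best leading constant is obtained at $\theta=1/2$, which is below $\theta_c$ for every spectrum. The constant in the second term may depend on $r$ and on the spectrum. For $\theta_c<\theta<1$, no polynomial number of measurements suffices from the worst start.

The following values are computed from (\ref{closed}) and Theorem \ref{thm1}(c).
\begin{center}
\begin{tabular}{lccc}
\hline
nonzero singular values & $n_1:n_2$ & $\theta_c$ & $\theta_0$\\
\hline
all equal & $1:1$ & $4/5$ & $4/5$\\
all equal & $1:2$ & $9/11$ & $9/11$\\
$(1,1/2)$ & $1:1$ & $0.839$ & $0.865$\\
$(1,s)$ with $s\to0$ & $1:1$ & $8/9$ & $8/9$\\
\hline
\end{tabular}
\end{center}
By (\ref{closed}), perfectly conditioned matrices tolerate the \emph{smallest} steps. The reason is that a singular value contributes most to $\Lambda(\tau)$ at the noise level $\tau=s_j/\sqrt\gamma$, and equal singular values all contribute at the same level. In the third row $\theta_c<\theta_0$, so a trap appears while the uninformative state is still unstable.

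\section{Conclusion}
Local stability does not determine the usable step sizes of stochastic hard thresholding, even with unlimited noiseless Gaussian data. A large error produces gradient noise, the noise turns the singular vectors away from those of $X^*$, and this misalignment sustains the error. We found the exact step size at which this begins for StoIHT at every fixed rank, and for SVRG-ARM on rank-one square matrices with long epochs. In the square rank-one case, variance reduction narrows the gap from $1/5$ to $1/9$ of the local limit. Our proofs do not cover the critical values themselves, ranks that grow with $N$, or the reuse of a finite set of measurements. The SVRG-ARM threshold for higher ranks and shorter epochs remains open.

\end{document}
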